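\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{Bilateral Sharpness-Aware Minimization Can Misclassify Every Example of a Separable Training Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bilateral Sharpness-Aware Minimization (BSAM) adds the gradient at an ascent point to the training gradient, and subtracts the gradient at a descent point after matching the two norms. Its convergence guarantee assumes that the result is aligned with the full gradient. We show that norm matching can reverse learning altogether. Consider logistic regression with data in the unit ball, and let the sum of the two perturbation radii stay in $[\rho/2,\rho]$, where $0<\rho\le1$. For every batch size $b\ge2$, we construct a linearly separable training set in the plane on which BSAM almost surely misclassifies every example from some iteration on. Its margin is $c\rho/b$, for a very small absolute constant $c$. The result holds from every initialization, with or without momentum, for all learning rates that are square summable but not summable. A high-probability version covers the learning rate $T^{-1/2}$ of the original analysis. In contrast, without momentum, the average error tends to zero for SAM, and also for BSAM if $b=1$ or the margin is at least $3\rho$. Hence the critical margin has order $\rho$ for each fixed $b\ge2$. Finally, for small radii, the critical cap on the norm-matching factor is exactly two. A lower cap restores learning without momentum on all separable data. A higher cap can fail on just two examples, with large batches and a descent radius below half the ascent radius.
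\end{abstract}

\section{Introduction}

Sharpness-Aware Minimization (SAM)~\cite{foret} updates a model with the gradient taken at a nearby point of higher loss. Many variants modify this update in order to reach flatter solutions. Such a modification is useful only if the optimizer can still fit the data, and linearly separable logistic regression is the simplest classification problem on which to check this.

Deng et al.~\cite{bsam} proposed Bilateral SAM (BSAM), which also evaluates the gradient at a nearby point of lower loss. That gradient is rescaled to the norm of the ascent-side gradient and then subtracted. They reported gains over SAM on several vision tasks and proved an $O(T^{-1/2})$ bound on the average squared gradient norm. The bound assumes that the expected update is aligned with the full gradient. It requires no explicit bound on the rescaling factor, because the whole correction is bounded by a multiple of the radii. One may therefore hope to remove the alignment assumption on easy problems, or to show that a small correction causes only a small loss of accuracy.

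However, neither is possible in general. We identify a ``Descent Reversal Problem'' (DRP). The rescaling factor $\varsigma$ is determined by the sharp directions of the mini-batch loss, but it acts on all directions. Along a flat direction, BSAM multiplies the gradient by about $2-\varsigma$. Sampling noise in one sharp direction can make the mean of $\varsigma$ arbitrarily large, even for small radii. BSAM then climbs the loss along the flat direction, which may carry all the information about the label.

In this paper, we turn the DRP into counterexamples that hold from every initialization, and we determine when it can be excluded. Throughout, the data lie in the unit ball and the sum of the radii is comparable to a fixed number $\rho$. The contributions are the following:
\begin{itemize}
\item For every $\rho\le1$ and batch size $b\ge2$, we give a training set of margin $c\rho/b$ on which BSAM with small or decaying learning rates reaches $100\%$ training error (Theorem~\ref{thm:main}). The radius scheduler of~\cite{bsam} does not prevent this. For small $\rho$ and sufficiently small margins, the failure also occurs with an ordinary nuisance feature, such as a uniformly distributed one. Four examples suffice when $b=2$ and the descent radius has decayed (Theorem~\ref{thm:other}).
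\item We show that three limits of this failure are sharp. Without momentum, BSAM learns if $b=1$, if the margin is at least $3\rho$, or if $\varsigma$ is capped below $2e^{-\rho}$ (Theorem~\ref{thm:positive}). No alignment assumption is needed. Conversely, every cap above two fails for some data, batch size and arbitrarily small radii (Theorem~\ref{thm:cap}).
\end{itemize}

\section{Related Works}

\subsection{Background of BSAM}

Let $L_B$ be the loss on a mini-batch $B$. We write $\rho^+$ and $\rho^-$ for the radii called $\rho^{max}$ and $\rho^{min}$ in~\cite{bsam}. At the weights $\bw$, BSAM computes
\begin{equation}
\bh=\nabla L_B(\bw),\qquad \bu=\frac{\bh}{\|\bh\|},\qquad
\bh^\pm=\nabla L_B(\bw\pm\rho^\pm\bu),\qquad
\varsigma=\frac{\|\bh^+\|}{\|\bh^-\|}.
\end{equation}
To study the role of $\varsigma$, we introduce a cap $K\in[1,\infty]$ and set
\begin{equation}\label{eq:direction}
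\varsigma_K=\min\{\varsigma,K\},\qquad \bc=\bh^+-\varsigma_K\bh^-,\qquad \bd=\bh+\bc.
\end{equation}
With momentum $\beta\in[0,1)$ and deterministic learning rates $\eta_t\ge0$, the iteration is
\begin{equation}\label{eq:update}
\bv_t=\beta\bv_{t-1}+\bd_t,\qquad \bw_{t+1}=\bw_t-\eta_t\bv_t,\qquad \bv_{-1}=0.
\end{equation}
Algorithm~1 of~\cite{bsam} is the case $K=\infty$, $\beta=0$. Unless a cap is mentioned, BSAM means $K=\infty$. SAM uses $\bd=\bh^+$ instead.

Since $\bc=\bh^+-\bh^-+(1-\varsigma_K)\bh^-$ and $|1-\varsigma_K|\le|1-\varsigma|$, the reverse triangle inequality gives
\begin{equation}\label{eq:correction}
\|\bc\|\le2\|\bh^+-\bh^-\|.
\end{equation}
For $K=\infty$, this is the key estimate of~\cite{bsam}. Their theorem assumes a smooth loss that is bounded below, bounded gradient variance, bounded radii, nonzero denominators, and the alignment condition
\begin{equation}\label{eq:alignment}
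\langle\nabla L(\bw_t),\E_t\bd_t\rangle\ge a_*\|\nabla L(\bw_t)\|^2
\quad\text{for a constant }a_*>0,
\end{equation}
where $L$ is the full loss and $\E_t$ conditions on the past. Their CIFAR experiments keep $\rho^+$ fixed and lower $\rho_t^-$ from $\rho^+$ to $0$ along with the learning rate. When the minimum learning rate is zero, this schedule is
\begin{equation}\label{eq:scheduler}
\rho_t^-=\rho^+\eta_t/\max_s\eta_s .
\end{equation}
Its purpose is to avoid a ``gradient conflict'', in which the descent point overshoots and $\bh^-$ opposes $\bh$.

\subsection{Guarantees and Counterexamples}

The closest earlier work falls into two groups.

The first group proves that gradient methods succeed on separable data. Soudry et al.~\cite{soudry} showed that gradient descent on the logistic loss converges in direction to the maximum-margin classifier. Ji and Telgarsky~\cite{ji} gave rates for the risk and the parameters. Moon et al.~\cite{moon} proved that the full-batch SAM flow for a linear model has the same limiting direction, for every radius and almost every separable dataset. Our positive result adapts the perceptron argument of Novikoff~\cite{novikoff}, in the spirit of~\cite{ji}. In short, SAM itself is well behaved on this problem.

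The second group constructs failures of optimizers. Si and Yun~\cite{si} showed that additive terms of order $\rho^2$ are unavoidable in several bounds for constant-radius SAM. They also gave an example in which the suboptimality of stochastic SAM is unbounded, with convexity required only of the averaged loss. Adly and Le~\cite{adly} determined stationarity floors for a deterministic family of SAM methods and removed them by clipping the radius. Reddi et al.~\cite{reddi} showed that Adam can converge to the worst point of a constrained convex problem. Karimireddy et al.~\cite{karimireddy} gave convex counterexamples for signSGD, and Parshakova et al.~\cite{parshakova} did so for Muon. Wilson et al.~\cite{wilson} constructed separable data that adaptive methods fit without generalizing. The idea that a batch-dependent normalization biases the mean update comes from this literature, and nearly antipodal examples already appear in~\cite{karimireddy}.

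Our examples differ from the known failures of SAM in three respects. Every sample has the ordinary convex logistic loss, SAM succeeds on the same data, and the resulting classification error is the largest possible. We are not aware of an earlier example of this kind for a SAM variant.

\section{Method}

\subsection{Setting}

An example is the product $\bz$ of a feature vector and its label $\pm1$, with $\|\bz\|\le1$. A mini-batch consists of $b$ independent draws from a distribution $\cD$. For a training set, $\cD$ is uniform on a finite list, which may contain repetitions. This is the sampling model of~\cite{bsam}. We say that $\cD$ has margin $\gamma>0$ if some unit vector $\be$ satisfies $\langle\bz,\be\rangle\ge\gamma$ on its support. The loss and the error are
\[
L(\bw)=\E\log\bigl(1+e^{-\langle\bz,\bw\rangle}\bigr),\qquad
\operatorname{err}(\bw)=\Pr\bigl(\langle\bz,\bw\rangle\le0\bigr).
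\]
Put $p(\tau)=1/(1+e^\tau)$ and $k=p(1-p)=-p'$. Then
\begin{equation}
\nabla L_B(\bw)=-\frac1b\sum_{i=1}^bp(\langle\bz_i,\bw\rangle)\bz_i,\qquad
\nabla^2L_B(\bw)=\frac1b\sum_{i=1}^bk(\langle\bz_i,\bw\rangle)\bz_i\bz_i^\top .
\end{equation}
Both $\log p$ and $\log k$ are $1$-Lipschitz. A positive margin makes every mini-batch gradient nonzero, so BSAM is always defined, and $\|\bd\|\le3$.

The radii may depend on the history before the current batch is drawn. We allow them to range over
\begin{equation}
\cR_\rho=\{(\rho^+,\rho^-)\in[0,\infty)^2:\ \rho/2\le\rho^++\rho^-\le\rho\}.
\end{equation}
The schedule in Eq.~\eqref{eq:scheduler} stays in $\cR_\rho$ with $\rho=2\rho^+$. In this setting, all assumptions of~\cite{bsam} hold except possibly Eq.~\eqref{eq:alignment}.

\subsection{Descent Reversal}

\textbf{The factor $2-\varsigma$:} To see the mechanism, consider the model batch loss $-\gamma x+\frac12(y-\xi)^2$, where $\xi$ depends on the batch. All three gradients have the same $x$-component, so $d_x=(2-\varsigma)h_x$. For $|y-\xi|\notin\{0,\rho^-\}$,
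\begin{equation}\label{eq:pole}
\lim_{\gamma\to0}\varsigma=\frac{|y-\xi|+\rho^+}{\bigl|\,|y-\xi|-\rho^-\bigr|}.
\end{equation}
The limit exceeds two when $\rho^-<|y-\xi|<\rho^++2\rho^-$. In this range the descent point does not overshoot, so there is no gradient conflict.

\textbf{Why small radii do not help:} The pole in Eq.~\eqref{eq:pole} is not integrable. If $\xi$ has a positive continuous density there, then $\E\varsigma\to\infty$ as $\gamma\to0$. Lowering $\rho^-$ moves the pole but does not remove it, even at $\rho^-=0$.

\textbf{From the model to classification:} We use examples $\bz=(\gamma,a)$ with $a$ symmetric about zero. The first feature determines the label, and the second is a nuisance. The training gradient confines the second weight to a narrow strip around zero. Inside the strip, the DRP drives the first weight to the wrong sign.

\subsection{An Example of a Reversed Step}

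Take the four examples $(10^{-4},\pm0.5)$ and $(10^{-4},\pm0.501)$, with $b=2$, $\rho^+=0.05$, $\rho^-=0$ and $\bw=0$. With probability $1/4$, the two nuisance values have opposite signs and different magnitudes. Such a batch has $\|\bh^-\|\approx2.55\cdot10^{-4}$ and $\|\bh^+\|\approx3.32\cdot10^{-3}$, so $\varsigma\approx13$. The other batches have $\varsigma\approx1$. Thus $\E\varsigma\approx4$, and the expected first step is about $-2$ times that of SGD. This calculation is only an illustration; the theorems below control the whole trajectory.

\subsection{Non-convergence Analysis}

\begin{definition}[Inversion]\label{def:inversion}
Fix $b$, $K$, a level $M\ge1$ and a set $\cR$ of radius pairs. The method \emph{inverts} $\cD$ at level $M$ for radii in $\cR$ if there is a compact set
\[
\Omega\subset\{\bw:\ \langle\bz,\bw\rangle\le-M\text{ for every }\bz\text{ in the support of }\cD\}
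\]
such that the following hold for every $\bw_0$ and every $\beta\in[0,1)$.
\begin{enumerate}
\item[(i)] Suppose that $\sum_t\eta_t=\infty$, $\sum_t\eta_t^2<\infty$, and the radii lie in $\cR$ from some fixed iteration on. Then almost surely $\bw_t\in\Omega$ for all sufficiently large $t$.
\item[(ii)] There is a constant $C$, independent of $T$ and of the learning-rate and radius sequences, with the following property. If the radii lie in $\cR$, $\max_{t<T}\eta_t\le\bar\eta\le1/C$ and $\sum_{t<T}\eta_t\ge C$, then
\[
\Pr(\bw_T\notin\Omega)\le T^2e^{-1/(C\bar\eta)} .
\]
\end{enumerate}
\end{definition}

On $\Omega$, every example is misclassified and has loss greater than $M$. Part (ii) includes constant and cosine schedules. The initialization may itself be a perfect classifier.

\begin{theorem}[Inversion at every batch size above one]\label{thm:main}
For every $M\ge1$ there are a constant $c_M>0$ and an integer $n_M$ with the following property. For every $b\ge2$ and $0<\rho\le1$, there is a training set of $n_Mb$ examples in the unit disc, with margin $\gamma=c_M\rho/b$, that BSAM inverts at level $M$ for radii in $\cR_\rho$.
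\end{theorem}

Appendix~\ref{app:criterion} reduces inversion to a lower bound on $\E\varsigma$ in the strip, and Appendix~\ref{app:main} proves that bound. A grid of nuisance values ensures that some batches fall near the pole for every position in the strip and every admissible pair of radii.

\textbf{Remark:} Take $\eta_t=T^{-1/2}$ and $\beta=0$, as in~\cite{bsam}, and apply part (ii) at each time between $C\sqrt T$ and $T$. Since $\|\nabla L\|\ge\gamma/2$ on $\Omega$, we obtain
\begin{equation}
\lim_{T\to\infty}\frac1T\sum_{t<T}\E\operatorname{err}(\bw_t)=1,\qquad
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E\|\nabla L(\bw_t)\|^2\ge\frac{\gamma^2}4 .
\end{equation}
Thus Eq.~\eqref{eq:alignment} cannot be dropped, even for convex sample losses and separable data. The largest Hessian eigenvalue is also bounded away from zero on the compact set $\Omega$, while its average tends to zero for SAM by Theorem~\ref{thm:positive}. So the remaining assumptions of~\cite{bsam} do not imply that BSAM reaches flatter points than SAM.

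\section{Further Results}

\subsection{Other Data Distributions}

The training set in Theorem~\ref{thm:main} is tuned to $\rho$, and the values of $n_M$ and $1/c_M$ in our proof are extremely large. Neither a tuned nuisance distribution nor a large training set is needed for inversion.

\begin{theorem}\label{thm:other}
Let $M\ge1$ and $0<\rho\le1/100$.
\begin{enumerate}
\item[(a)] Let $b\ge2$. Let $a$ be symmetric, with $|a|\le3/4$ and a density bounded below by a positive constant near zero. For all sufficiently small $\gamma>0$, BSAM inverts the distribution of $(\gamma,a)$ at level $M$ for radii in $\cR_\rho$.
\item[(b)] Let $b=2$, $\epsilon=p(M+3)/4000$ and $0<\gamma\le\epsilon^3\rho$. BSAM inverts the four examples $(\gamma,\pm\frac12)$, $(\gamma,\pm(\frac12+\epsilon^2\rho))$ at level $M$ for the radii in $\cR_\rho$ with $\rho^-\le\epsilon\rho$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:other}. In part (a), every batch is a fresh sample and it is the population error that reaches one. The radius condition in part (b) eventually holds under Eq.~\eqref{eq:scheduler} whenever $\eta_t\to0$, so Definition~\ref{def:inversion}(i) applies to that schedule.

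\subsection{Parameter Studies}

We next study the roles of the batch size, the margin and the cap. Let $P(\bw)=\E\,p(\langle\bz,\bw\rangle)$. This quantity controls the error, the gradient and the sharpness:
\begin{equation}
\operatorname{err}(\bw)\le2P(\bw),\qquad \|\nabla L(\bw)\|\le P(\bw),\qquad \lambda_{\max}(\nabla^2L(\bw))\le P(\bw).
\end{equation}

\begin{theorem}[Learning without an alignment assumption]\label{thm:positive}
Let $\cD$ have margin $\gamma$, in any dimension. Let $\beta=0$, $\eta_t\le1$, $S=\sum_{t<T}\eta_t\ge1$ and $\rho_t^++\rho_t^-\le\rho$. Consider one of the following methods:
\begin{enumerate}
\item[(a)] SAM;
\item[(b)] BSAM with $b=1$;
\item[(c)] BSAM with $\gamma\ge3\rho$;
\item[(d)] BSAM with a cap $1\le K<2e^{-\rho}$.
\end{enumerate}
Then
\begin{equation}\label{eq:positive}
\frac1S\sum_{t<T}\eta_t\,\E P(\bw_t)\le C\,\frac{\|\bw_0\|+\log(eS)}{\gamma^2S}.
\end{equation}
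The constant $C$ is absolute in (b) and (c). It depends only on $\rho$ in (a), and only on $\rho$ and $K$ in (d).
\end{theorem}

The proof, in Appendix~\ref{app:positive}, shows that each sampled example keeps a positive weight in the update. For $\eta_t=T^{-1/2}$, the average error is $O(T^{-1/2}\log T)$. Cases (b) and (c) show that Theorem~\ref{thm:main} is optimal in its range of batch sizes and in the dependence of its margin on $\rho$. Case (d) is a repair that needs no knowledge of the margin and no extra gradient. Its constant two cannot be increased.

\begin{theorem}[Every cap above two can fail]\label{thm:cap}
For every $\kappa>2$ and $M\ge1$ there is $\epsilon>0$ with the following property. Suppose that
\[
0<\rho\le\epsilon,\qquad b\ge\epsilon^{-4}\rho^{-2},\qquad 0<\gamma\le\epsilon^2/\sqrt b .
\]
Then BSAM with any cap $K\in[\kappa,\infty]$ inverts the two examples $(\gamma,\pm\frac12)$ at level $M$ for the radii in $\cR_\rho$ with $\rho^+\ge\kappa\rho^-$.
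\end{theorem}

The proof is in Appendix~\ref{app:cap}. Taking the smallest permitted $b$ again allows a margin proportional to $\rho$. Under Eq.~\eqref{eq:scheduler}, the radius condition holds once the learning rate has fallen by the factor $\kappa$. The scheduler therefore moves BSAM into the regime of this theorem.

\section{Conclusions}

We have shown that the norm matching in BSAM can reverse descent along a flat direction, to the point that every example of a separable logistic problem is misclassified. For each fixed batch size $b\ge2$, the worst-case margin needed for learning without momentum has the same order as the sum of the radii. In the limit of small radii, two is the critical cap on the norm ratio.

These are worst-case results for linear models, without weight decay and with a total radius that does not vanish. Our constants are far from practical values, and the results do not contradict the experiments in~\cite{bsam}. The dependence of the critical margin on $b$ remains open between $c\rho/b$ and $3\rho$, as does the boundary case $K=2$. It would also be useful to measure how often $\varsigma$ exceeds two in deep networks.

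\appendices

\section{A Criterion for Inversion}\label{app:criterion}

In this appendix, $\bz=(\gamma,a)$ with $a$ symmetric, and
\begin{equation}\label{eq:standing}
|a|\le\tfrac34,\qquad 0<\gamma\le\tfrac12,\qquad \gamma^2\le\alpha:=\E a^2,\qquad 0<\rho\le\tfrac1{100}.
\end{equation}
The radii lie in $\cR_\rho$, $R=\rho^++\rho^-$, and $K\ge1$ is arbitrary. Write $\bw=(x,y)$, $m=\gamma x$ and $G=\partial_yL$. Then $\langle\bz,\bw\rangle=m+ay$ and $\E\bh=(-\gamma P,G)$. The reflection $(y,a)\mapsto(-y,-a)$ commutes with the update, so it suffices to treat one sign of $y$.

\subsection{Estimates Outside the Strip}

\begin{lemma}\label{lem:outside}
If $|y|\ge10\rho$, then for every $m$,
\[
yG>0,\qquad \E\|\bc\|\le\tfrac12|G|,\qquad P\le\alpha^{-1}(1+e^{-m})\coth(|y|)\,|G|.
\]
\end{lemma}

\begin{proof}
Let $y>0$. The function $J(\tau)=\cosh\tau/(\cosh m+\cosh\tau)$ increases for $\tau\ge0$. Direct calculation gives
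\begin{align*}
p(m-\tau)-p(m+\tau)&=\frac{\sinh\tau}{\cosh m+\cosh\tau}=J(\tau)\tanh\tau,\\
p(m-\tau)+p(m+\tau)&=\frac{e^{-m}+\cosh\tau}{\cosh m+\cosh\tau}\le(1+e^{-m})J(\tau).
\end{align*}
Differentiating the first identity gives $k(m-\tau)+k(m+\tau)\le J(\tau)$.

Put $W=\frac12\E[a^2J(|a|y)]>0$. By symmetry of $a$ and concavity of $\tanh$ on $[0,\infty)$,
\[
G=\tfrac12\E\bigl[|a|J(|a|y)\tanh(|a|y)\bigr]\ge W\tanh y .
\]
Two increasing functions of $|a|$ have nonnegative covariance, so $\frac12\E J(|a|y)\le W/\alpha$. This gives $P\le(1+e^{-m})W/\alpha$, which proves the bound on $P$. It also gives
\[
\E\bigl[\|\bz\|^2k(m+ay)\bigr]\le W+\gamma^2W/\alpha\le2W .
\]
On the segment between the two perturbed points, each value of $k$ is at most $e^\rho$ times its value at $\bw$. By Eq.~\eqref{eq:correction} and $\coth y\le1+1/y$,
\[
\E\|\bc\|\le4\rho e^\rho W\le4e^\rho\bigl(\rho+\tfrac1{10}\bigr)G\le G/2. \qedhere
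\]
\end{proof}

\subsection{Estimates Inside the Strip}

Fix $\bw$ with $|y|\le20\rho$ and a batch with nuisance values $a_1,\dots,a_b$. Define
\[
\vartheta=e^{21\rho}\le\tfrac54,\qquad \lambda=1-p(m),\qquad
\alpha_B=\frac1b\sum_ia_i^2,\qquad \Lambda=\lambda\alpha_B,\qquad
\bg(\cdot)=\frac{\nabla L_B(\cdot)}{p(m)} .
\]
The normalizer $p(m)$ is held fixed in $\bg$. For $\|\bw'-\bw\|\le\rho$ we have $|\langle\bz_i,\bw'\rangle-m|\le21\rho$. Therefore, throughout this ball,
\begin{equation}\label{eq:strip}
\gamma/\vartheta\le-g_x\le\vartheta\gamma,\qquad
\Lambda/\vartheta\le\partial_yg_y\le\vartheta\Lambda,\qquad
\|\nabla\bg\|\le\vartheta\lambda(\alpha_B+\gamma^2).
\end{equation}
By Eqs.~\eqref{eq:direction} and~\eqref{eq:correction},
\begin{equation}\label{eq:dx}
d_x\ge\gamma p(m)\bigl(\varsigma_K/\vartheta-2\vartheta\bigr),\qquad \|\bc\|\le3\rho\lambda p(m).
\end{equation}
With $\be_y=(0,1)$, put
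\[
\zeta=g_y(\bw),\qquad s=g_y(\bw-\rho^-\be_y).
\]
The bounds on $\partial_yg_y$ also hold on the segment from $(x,0)$ to $\bw$. Integrating them gives
\begin{equation}\label{eq:zeta}
\Lambda y/\vartheta\le\zeta+\frac1b\sum_ia_i\le\vartheta\Lambda y\qquad(0\le y\le20\rho).
\end{equation}

\begin{lemma}\label{lem:inside}
Suppose that $|y|\le20\rho$ and $\alpha_B\ge\gamma^2$.
\begin{enumerate}
\item[(a)] If $s\ge12\gamma$, then $\varsigma\ge\Lambda R/(3s)$.
\item[(b)] If $\zeta\ne0$, then $\displaystyle\varsigma\ge\frac{\Lambda\rho^+(1/\vartheta-4\gamma/|\zeta|)}{|\zeta|+2\gamma+\vartheta\Lambda\rho^-}$.
\item[(c)] If $\zeta\ge\vartheta\gamma$, then $c_y\ge-\vartheta\gamma p(m)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bg^\pm=\bg(\bw\pm\rho^\pm\bu)$. If $\zeta>0$, then $\|\bu-\be_y\|$ is at most the tangent of the angle between these vectors, hence at most $\vartheta\gamma/\zeta$. Since $\|\nabla\bg\|\le\frac52\Lambda$,
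\begin{equation}\label{eq:tilt}
\|\bg^\pm-\bg(\bw\pm\rho^\pm\be_y)\|\le\frac{25}8\cdot\frac{\Lambda\rho^\pm\gamma}{\zeta}.
\end{equation}

(a) By Eq.~\eqref{eq:strip}, $\zeta\ge s+\frac45\Lambda\rho^-$. So the right side of Eq.~\eqref{eq:tilt} is at most $4\gamma$ for the minus sign, and at most $\frac3{10}\Lambda R$ for the plus sign. Hence
\[
\|\bg^-\|\le s+\vartheta\gamma+4\gamma\le\tfrac32s,\qquad
\|\bg^+\|\ge s+\tfrac45\Lambda R-\tfrac3{10}\Lambda R\ge\tfrac12\Lambda R .
\]

(b) By reflection, assume $\zeta>0$. Eqs.~\eqref{eq:strip} and~\eqref{eq:tilt} bound $\|\bg^+\|$ below by the numerator. Also $\|\bg^-\|\le\zeta+\vartheta\gamma+\vartheta\lambda(\alpha_B+\gamma^2)\rho^-$, which is at most the denominator.

(c) Convexity of $L_B$ gives $\langle\bh^+,\bh\rangle\ge\|\bh\|^2$. Thus $g_y^+\zeta\ge\zeta^2-\vartheta^2\gamma^2\ge0$, so $h_y^+\ge0$. Since $\varsigma_K\|\bh^-\|\le\|\bh^+\|$,
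\[
c_y\ge h_y^+-\|\bh^+\|\ge-|h_x^+|\ge-\vartheta\gamma p(m). \qedhere
\]
\end{proof}

\subsection{From the Strip to the Whole Trajectory}

\begin{proposition}\label{prop:criterion}
Assume Eq.~\eqref{eq:standing}. Let $M\ge1$, $\cR\subset\cR_\rho$, $0<y_0\le10\rho$ and $0<\epsilon_0\le1$. Suppose that, for all radii in $\cR$ and all $m\ge-M-3$,
\begin{align}
\E\varsigma_K&\ge2\vartheta^2+\epsilon_0&&\text{whenever }|y|\le2y_0,\tag{C1}\\
\operatorname{sign}(y)\,\E d_y&\ge3\gamma^2p(m)&&\text{whenever }y_0\le|y|\le20\rho.\tag{C2}
\end{align}
Then the method inverts the data at level $M$ for radii in $\cR$. If $y_0=10\rho$, condition (C2) may be omitted.
\end{proposition}

We use two standard results. First, let $V_t,U_t\ge0$ be adapted and integrable, with $\E_tV_{t+1}\le V_t-U_t+\delta_t$ for a summable deterministic sequence $\delta_t\ge0$. Then almost surely $V_t$ has a finite limit and $\sum_tU_t<\infty$~\cite{rs}. Second, martingale differences with $|X_j|\le\sigma_j$, for constants $\sigma_j$, satisfy $\Pr(\sum_jX_j\ge\tau)\le\exp(-\tau^2/(2\sum_j\sigma_j^2))$ for $\tau>0$~\cite{azuma}.

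\begin{proof}
\emph{Step 1: a Lyapunov function.} Let $r(\tau)=\min\{1,\max\{0,\tau\}\}$ and $\psi(\tau)=\int_0^\tau r$. For $\ell>0$, put $\phi_\ell(y)=\ell\,\psi(|y|/\ell-1)$. This function vanishes for $|y|\le\ell$ and has derivative $\operatorname{sign}(y)$ for $|y|\ge2\ell$.

Set $\omega=0$ if $y_0=10\rho$, and $\omega=\phi_{y_0}-\phi_{20\rho}$ otherwise. In both cases $0\le\omega\le40\rho<1$ and $y\omega'(y)\ge0$. Define
\[
M'=M+3+\log(1/\gamma),\qquad C_1=\alpha^{-1}(1+e^{M+3})\coth(20\rho),\qquad A=2C_1+4,
\]
and
\begin{equation}
V(\bw)=\psi\bigl(m+M+2+\omega(y)\bigr)+\psi(-m-M')+A\,\phi_{10\rho}(y).
\end{equation}
This function is nonnegative and has compact sublevel sets. Its gradient is bounded and Lipschitz. Let $\Omega=\{V\le5\rho\}$. Since $\psi(\tau)\le\frac12$ implies $\tau\le1$, points of $\Omega$ satisfy $m\le-M-1$ and $|y|\le20\rho$. Hence $m+ay\le-M$ on $\Omega$, as required.

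\emph{Step 2: its drift.} Put $r_1=r(m+M+2+\omega(y))$ and $r_2=r(-m-M')$. Then
\begin{equation}\label{eq:drift}
D:=\langle\nabla V,\E\bd\rangle
=r_1\bigl(\gamma\E d_x+\omega'\E d_y\bigr)-r_2\gamma\E d_x+A\phi_{10\rho}'\E d_y .
\end{equation}
Note that $r_1>0$ implies $m\ge-M-3$, and $r_2>0$ implies $\lambda\le e^m\le\gamma$.

First let $|y|\le20\rho$, and suppose $r_1>0$. If $|y|\le2y_0$, then (C1) and Eq.~\eqref{eq:dx} give $\gamma\E d_x\ge\epsilon_0\gamma^2p(m)/2$. Moreover $\omega'\E d_y\ge0$, either because $\omega'=0$ or by (C2). If $|y|>2y_0$, then $\omega'=\operatorname{sign}(y)$, and the first bracket in Eq.~\eqref{eq:drift} is at least $(3-2\vartheta)\gamma^2p(m)\ge\gamma^2p(m)/2$.

If $r_2>0$, Eqs.~\eqref{eq:strip} and~\eqref{eq:dx} give $-\E d_x\ge p(m)(\gamma/\vartheta-3\rho\lambda)\ge\gamma p(m)/2$. Lemma~\ref{lem:outside} controls the last term of Eq.~\eqref{eq:drift}. Altogether,
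\begin{equation}\label{eq:drift-in}
D\ge\tfrac12\gamma^2p(m)(\epsilon_0r_1+r_2)+\tfrac12|\phi_{10\rho}'|\,|G|\qquad(|y|\le20\rho).
\end{equation}

Now let $|y|\ge20\rho$. Lemma~\ref{lem:outside} gives $\operatorname{sign}(y)\E d_y\ge|G|/2$ and $|\E d_x+\gamma P|\le|G|/2$. It also gives $P\le C_1|G|$ wherever $r_1>0$. Therefore
\begin{equation}\label{eq:drift-out}
D\ge-(C_1+\tfrac12)|G|-\tfrac12|G|+\tfrac A2|G|=|G|\qquad(|y|\ge20\rho).
\end{equation}
The right sides of Eqs.~\eqref{eq:drift-in} and~\eqref{eq:drift-out} are continuous and independent of the radii. On their respective regions, they are positive wherever $V>0$. So $D\ge0$ everywhere, and by compactness
\begin{equation}\label{eq:uniform}
\inf\{D:\ v_1\le V(\bw)\le v_2,\ (\rho^+,\rho^-)\in\cR\}>0\qquad\text{for all }0<v_1<v_2<\infty.
\end{equation}

\emph{Step 3: momentum.} We use the usual auxiliary iterates for the heavy-ball method. For a finite horizon, set $\eta_t=0$ for $t\ge T$. Define
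\[
\tilde\eta_t=\sum_{j\ge0}\beta^j\eta_{t+j},\qquad \tilde\bw_t=\bw_t-\beta\tilde\eta_t\bv_{t-1}.
\]
Since $\tilde\eta_t=\eta_t+\beta\tilde\eta_{t+1}$, Eq.~\eqref{eq:update} gives $\tilde\bw_{t+1}=\tilde\bw_t-\tilde\eta_t\bd_t$. Also $\|\tilde\bw_t-\bw_t\|\le3\tilde\eta_t/(1-\beta)$.

Let $V_t=V(\tilde\bw_t)$, let $D_t$ be the drift at $\bw_t$ with the current radii, and let $\xi_t=\langle\nabla V(\bw_t),\E_t\bd_t-\bd_t\rangle$. The $\xi_t$ are martingale differences. Since $\nabla V$ is bounded and Lipschitz, there is a constant $C_2$ such that
\begin{gather}
V_{t+1}\le V_t-\tilde\eta_tD_t+\tilde\eta_t\xi_t+C_2\tilde\eta_t^2,\label{eq:recursion}\\
|\xi_t|\le C_2,\qquad |V_t-V(\bw_t)|\le C_2\tilde\eta_t,\qquad |V_{t+1}-V_t|\le C_2\tilde\eta_t.\nonumber
\end{gather}

\emph{Step 4: part (i) of Definition~\ref{def:inversion}.} We have $\sum_t\tilde\eta_t=\infty$ and $\sum_t\tilde\eta_t^2\le(1-\beta)^{-2}\sum_t\eta_t^2<\infty$. Apply~\cite{rs} to Eq.~\eqref{eq:recursion}, starting at the iteration from which the radii lie in $\cR$. Almost surely, $V_t$ converges and $\sum_t\tilde\eta_tD_t<\infty$. The sequence $V(\bw_t)$ has the same limit, and Eq.~\eqref{eq:uniform} forces this limit to be zero. So $\bw_t\in\Omega$ eventually.

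\emph{Step 5: part (ii).} By Eq.~\eqref{eq:uniform}, $D\ge\mu$ on $\{\rho\le V\le V(\bw_0)+5\rho\}$ for some $\mu>0$. Put $\eta_*=\bar\eta/(1-\beta)$, and take $\bar\eta$ small enough that $C_2\eta_*\le\min\{\rho,\mu/4\}$. Let $S_{i,t}=\sum_{j=i}^{t-1}\tilde\eta_j$. Consider the inequalities
\begin{equation}\label{eq:good}
\sum_{j=i}^{t-1}\tilde\eta_j\xi_j\le\rho+\frac\mu4S_{i,t}\qquad(0\le i<t\le T).
\end{equation}
The square of the right side is at least $\rho\mu S_{i,t}$, and $\sum_{j=i}^{t-1}\tilde\eta_j^2\le\eta_*S_{i,t}$. By~\cite{azuma} and a union bound, all of them hold except with probability at most $T^2\exp(-\rho\mu/(2C_2^2\eta_*))$.

When they hold, we claim that
\begin{equation}\label{eq:induction}
V_t\le\max\{4\rho,\ V_0+\rho-\mu S_{0,t}/2\}\qquad(0\le t\le T).
\end{equation}
Assume this at all times $j<t$. Since $V_0=V(\bw_0)$, we then have $V(\bw_j)\le V(\bw_0)+5\rho$. Hence $D_j\ge\mu$ whenever $V_j\ge2\rho$. Let $i\le t$ be the smallest index such that $V_j\ge2\rho$ for all $i\le j<t$. Summing Eq.~\eqref{eq:recursion} and using Eq.~\eqref{eq:good} gives $V_t\le V_i+\rho-\mu S_{i,t}/2$. Either $i=0$, or $V_{i-1}<2\rho$ and so $V_i\le3\rho$. This proves Eq.~\eqref{eq:induction}.

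Finally, $\tilde\bw_T=\bw_T$ and $S_{0,T}\ge\sum_{t<T}\eta_t$. If the last sum is at least $2V_0/\mu$, then $V(\bw_T)\le4\rho$. Part (ii) follows for a sufficiently large $C$.
\end{proof}

In every application below, $m\ge-M-3$, and hence $p(M+3)\le\lambda\le1$.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
First suppose that $\rho\le1/500$. Let $N$ be a multiple of $32$, to be chosen depending only on $M$. Put
\[
\delta=120\rho,\qquad \Delta=\frac{4\delta}N,\qquad \gamma=\frac{\Delta}{12b}=\frac{40\rho}{bN},\qquad
\mathcal A=\Bigl\{\frac12-\delta+\frac{2\delta j}N:\ 0\le j\le N\Bigr\}\subset\Bigl[\frac14,\frac34\Bigr].
\]
The training set contains $(\gamma,a)$ and $(\gamma,-a)$ for each $a\in\mathcal A$, and $(b-2)(N+1)$ copies of $(\gamma,0)$. It has $b(N+1)$ examples and margin $\gamma$. Since $\alpha\ge1/(8b)\ge\gamma^2$, Eq.~\eqref{eq:standing} holds. We verify (C1) with $y_0=10\rho$.

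Fix $|y|\le20\rho$ and radii in $\cR_\rho$. Put $\bar y=y-\rho^-$, so that $|\bar y|\le21\rho$. Then $bs=\sum_if(a_i)$, where
\[
f(\tau)=-\tau\,p(m+\tau\bar y)/p(m).
\]
For $|\tau|\le3/4$ and $\rho\le1/100$, the Lipschitz bound on $\log p$ gives
\begin{equation}\label{eq:f}
|f(\tau)+\tau|\le\tfrac34\bigl(e^{63\rho/4}-1\bigr)\le15\rho,\qquad
|f'(\tau)|\le\vartheta(1+21\rho)\le2 .
\end{equation}

Consider the event that the batch has exactly one positive nuisance value $a$ and exactly one negative value $-a'$. Its probability is
\[
\frac{b-1}b\Bigl(1-\frac2b\Bigr)^{b-2}\ge\frac1{2e^2}\ge\frac1{15},
\]
where the power equals one for $b=2$. Conditionally on this event, $a$ and $a'$ are independent and uniform on $\mathcal A$. We also have $\alpha_B\ge1/(8b)$, and Eq.~\eqref{eq:f} gives $|bs-(a'-a)|\le\delta/4$.

With conditional probability at least $1/2$, $|a-\frac12|\le\delta/2$. Fix such an $a$ and let $a'$ run through $\mathcal A$ in increasing order. The value of $bs$ starts below zero and ends at or above $\delta/4=N\Delta/16$. By Eq.~\eqref{eq:f}, it changes by at most $\Delta$ at each step. Hence, for every $j=1,\dots,N/16$, some $a'$ gives
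\[
j\Delta\le bs<(j+1)\Delta .
\]
These values of $a'$ are distinct, and each gives $s\ge12\gamma$. Lemma~\ref{lem:inside}(a) and $R\ge\rho/2$ yield
\[
\varsigma\ge\frac{\lambda R}{24\,bs}\ge\frac{\lambda\rho}{48(j+1)\Delta}=\frac{\lambda N}{23040\,(j+1)} .
\]
All other batches contribute a nonnegative amount to the mean, so
\begin{equation}
\E\varsigma\ge\frac1{30(N+1)}\sum_{j=1}^{N/16}\frac{\lambda N}{23040\,(j+1)}
\ge10^{-6}\,p(M+3)\log\frac N{32}.
\end{equation}
Choose $N$ so that the right side is at least $4$. Since $2\vartheta^2\le25/8$, condition (C1) holds with $\epsilon_0=1/2$, and Proposition~\ref{prop:criterion} applies.

For general $\rho\le1$, carry out this construction for $\rho/500$ and divide every example by $500$. In the variable $\bw/500$, BSAM on the scaled data is BSAM on the unscaled data, with radii divided by $500$ and learning rates divided by $500^2$. Inversion is therefore preserved. The theorem follows with $n_M=N+1$ and $c_M=40/(500^2N)$.
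\end{proof}

\section{Proof of Theorem~\ref{thm:other}}\label{app:other}

\begin{proof}
(a) Let the density be bounded below on $[-a_0,a_0]$, where $a_0>0$. Eq.~\eqref{eq:standing} holds for small $\gamma$. We verify (C1) with $y_0=10\rho$, using the function $f$ from Appendix~\ref{app:main}. It satisfies $-f(\tau)/\tau\in[\frac45,\frac54]$ for $\tau\ne0$.

Restrict to batches with $a_1\in[a_0/4,a_0/2]$ and $|a_i|\le a_0/(10b)$ for $i\ge3$. This event has a positive probability that does not depend on $\gamma$. On it, $\alpha_B\ge a_0^2/(16b)\ge\gamma^2$ for small $\gamma$.

Write $a_2=-a'$ and regard $bs=\sum_if(a_i)$ as a function of $a'\in[0,a_0]$. It is smooth and $2$-Lipschitz. At $a'=0$ it is at most $(-\frac15+\frac18)a_0<0$. At $a'=a_0$ it is at least $(\frac45-\frac58-\frac18)a_0=a_0/20$. For small $\gamma$, a change of variables gives
\[
\int_0^{a_0}\frac{\mathbf 1\{s\ge12\gamma\}}{bs}\,da'\ge\frac12\int_{12b\gamma}^{a_0/20}\frac{d\tau}\tau=\frac12\log\frac{a_0}{240b\gamma}.
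\]
By Lemma~\ref{lem:inside}(a), $\E\varsigma$ is at least a positive constant times this logarithm. The constant does not depend on $\gamma$, on the radii, or on $\bw$ in the range of (C1). Hence $\E\varsigma\ge4$ for small $\gamma$, and Proposition~\ref{prop:criterion} applies.

(b) Take $y_0=\epsilon\rho$ and, by reflection, $y\ge0$. Every batch has $\lambda/4\le\Lambda\le1/\vartheta$. We also have $\rho^+\ge\rho/3$ and $\lambda\ge4000\epsilon$.

For (C1), let $y\le2\epsilon\rho$. With probability $1/8$, the nuisance values are $\frac12$ and $-\frac12-\epsilon^2\rho$. Eq.~\eqref{eq:zeta} then gives $\epsilon^2\rho/2\le\zeta\le3\epsilon\rho$. In Lemma~\ref{lem:inside}(b), the numerator is at least $\lambda\rho/24$ and the denominator is at most $5\epsilon\rho$. Thus $\E\varsigma\ge\lambda/(960\epsilon)\ge4$.

For (C2), let $\epsilon\rho\le y\le20\rho$. Averaging Eq.~\eqref{eq:zeta} gives $G/p(m)\ge\lambda\epsilon\rho/5$. If the batch contains a negative value, then $\zeta\ge\lambda\epsilon\rho/5-\epsilon^2\rho/2\ge\vartheta\gamma$, and Lemma~\ref{lem:inside}(c) applies. If both values are positive, then $h_y^-\le-p(m)/(2\vartheta)$ and $\|\bh^+\|\le\vartheta p(m)$. So $\varsigma\le2\vartheta^2$, and
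\[
c_y\ge-\|\bh^+\|+\varsigma\bigl(\|\bh^-\|-|h_x^-|\bigr)=-\varsigma|h_x^-|\ge-4\gamma p(m).
\]
It follows that $\E d_y/p(m)\ge\lambda\epsilon\rho/5-4\gamma\ge3\gamma^2$. Proposition~\ref{prop:criterion} completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:positive}}\label{app:positive}

\begin{proof}
Let $p_i$ and $p_i^\pm$ be the values of $p(\langle\bz_i,\cdot\rangle)$ at $\bw$ and $\bw\pm\rho^\pm\bu$. Any two of these three numbers are within a factor $e^\rho$. We first show that, for a constant $\Gamma\ge1$,
\begin{equation}\label{eq:weights}
-\bd=\frac1b\sum_iq_i\bz_i\qquad\text{with}\qquad p_i/\Gamma\le q_i\le\Gamma p_i .
\end{equation}
In case (a), $q_i=p_i^+$. In case (b), $\bh^+$ and $\bh^-$ have the same direction, so $\bc=0$ and $q_1=p_1$. In cases (c) and (d), $q_i=p_i+p_i^+-\varsigma_Kp_i^-$, and therefore
\[
(2e^{-\rho}-\varsigma_K)\,p_i^-\le q_i\le(1+e^\rho)\,p_i .
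\]
This settles (d). In case (c), put $P^-=\frac1b\sum_ip_i^-$. The margin gives $\|\bh^-\|\ge\gamma P^-$, while $\|\bh^+-\bh^-\|\le(e^\rho-1)P^-$. Since $3\rho\le\gamma\le1$, convexity of the exponential gives
\[
\varsigma\le1+(e^\rho-1)/\gamma\le e^{1/3}.
\]
Thus $2e^{-\rho}-\varsigma\ge2e^{-1/3}-e^{1/3}>0$. This proves Eq.~\eqref{eq:weights}, with $\Gamma$ depending on the parameters as stated for $C$.

Let $P_t$ be the batch average of the $p_i$ at iteration $t$. Put $X=\sum_{t<T}\eta_tP_t$ and $Q=\log(eS)\ge1$. The margin gives
\[
\langle\bw_T-\bw_0,\be\rangle\ge\gamma X/\Gamma .
\]
Considering separately the cases $\langle\bz_i,\bw_t\rangle\le Q$ and $\langle\bz_i,\bw_t\rangle>Q$, we find that $q_i\langle\bz_i,\bw_t\rangle\le\Gamma Q(p_i+e^{-Q})$. Also $\|\bd_t\|^2\le\Gamma^2P_t$. Expanding $\|\bw_{t+1}\|^2$ and summing, with $\eta_t\le1$ and $Se^{-Q}\le1$, yields
\[
\|\bw_T\|^2\le\|\bw_0\|^2+3\Gamma^2Q(X+1).
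\]
If $X\ge1$, the last two displays imply $\gamma X/\Gamma\le2\|\bw_0\|+\Gamma\sqrt{6QX}$. Hence, on every sample path,
\[
X\le\max\bigl\{1,\ 4\Gamma\|\bw_0\|/\gamma,\ 24\Gamma^4Q/\gamma^2\bigr\}.
\]
Since $\E_tP_t=P(\bw_t)$, taking expectations proves Eq.~\eqref{eq:positive}.
\end{proof}

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

\begin{proof}
We may assume $\kappa\le3$. We apply Proposition~\ref{prop:criterion} with $y_0=\epsilon\rho$, where $\epsilon\le1/100$ is sufficiently small. Constants in $O(\cdot)$ depend only on $M$. The hypotheses give
\[
\Lambda=\lambda/4,\qquad \rho^+\ge\rho/3,\qquad \gamma\le\epsilon^4\rho,\qquad \vartheta=1+O(\epsilon).
\]
By reflection, take $0\le y\le20\rho$.

The variable $\zeta$ is an average of $b$ independent copies of a variable with two equally likely values. These values have opposite signs, and their magnitudes lie in $[\frac25,\frac58]$. Hence $\operatorname{Var}\zeta\le1/b$, and the possible values of $\zeta$ are at least $4/(5b)$ apart. Each has probability at most $2^{-b}\binom b{\lfloor b/2\rfloor}\le b^{-1/2}$. By Eq.~\eqref{eq:zeta},
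\[
\lambda y/5\le\E\zeta\le5y/16 .
\]

For (C1), let $y\le2\epsilon\rho$. Chebyshev's inequality and the bound on the atoms give
\[
\Pr(|\zeta|>2\epsilon\rho)\le\frac1{b\epsilon^2\rho^2}\le\epsilon^2,\qquad
\Pr(|\zeta|<\gamma/\epsilon)\le\Bigl(1+\frac{5b\gamma}{2\epsilon}\Bigr)b^{-1/2}\le3\epsilon .
\]
Outside these two events, Lemma~\ref{lem:inside}(b) and $\rho^-\le\rho^+/\kappa$ give
\[
\varsigma\ge\frac{1/\vartheta-4\epsilon}{\vartheta/\kappa+O(\epsilon)}\ge\kappa-O(\epsilon).
\]
Since $K\ge\kappa$, we obtain $\E\varsigma_K\ge\kappa-O(\epsilon)\ge2\vartheta^2+(\kappa-2)/2$ for small $\epsilon$.

For (C2), let $y\ge\epsilon\rho$, so that $\E\zeta\ge\lambda\epsilon\rho/5$. By Chebyshev's inequality, $\zeta\ge\frac12\E\zeta\ge\vartheta\gamma$ except with probability $O(\epsilon^2)$. We use Lemma~\ref{lem:inside}(c) when this holds, and the bound $\|\bc\|\le3\rho p(m)$ from Eq.~\eqref{eq:dx} otherwise. For small $\epsilon$,
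\[
\frac{\E d_y}{p(m)}\ge\frac{\lambda\epsilon\rho}5-\vartheta\gamma-O(\epsilon^2\rho)\ge3\gamma^2 .
\]
Both conditions of Proposition~\ref{prop:criterion} hold, which proves the theorem.
\end{proof}

\end{document}
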